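# Sharp conditions on the averaging times for split equilibrium problems and fixed point problems of nonexpansive semigroups in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a solvable split equilibrium and fixed point problem for two nonexpansive semigroups in real Hilbert spaces. One bifunction is pseudomonotone, weakly continuous and of Lipschitz type, and the other is monotone. At step $n$, each semigroup is accessed through one integral mean, of prescribed length $t_n$ or $s_n$. We construct an extragradient method with fixed memory that converges strongly to the solution nearest the starting point whenever $\sum t_n=\sum s_n=\sum r_n=\infty$, where $r_n$ is the resolvent parameter, and we bound its residuals. The conditions on $t_n$ and $s_n$ are optimal: if either series converges, no deterministic method with this access converges, even weakly, for all problems in infinite dimensions. We also determine the exact range of the weak convergence theorem of Arfat et al. With their other control conditions, it holds if and only if each of $\{t_n\}$ and $\{s_n\}$ is bounded away from zero on a set of indices with bounded gaps.

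**MSC:** Primary 47H20; 47J25; secondary 47H05; 47H09; 65K15

**Keywords:** Extragradient method; Split equilibrium problem; Nonexpansive semigroup; Integral means; Weak and strong convergence

## 1 Introduction

A nonexpansive semigroup $\{T(t)\}_{t\ge0}$ describes an evolution in which trajectories do not move apart, and its common fixed points are the stationary states. A standard tool for approximating them is the integral mean $\frac1t\int_0^tT(s)x\,ds$. Computing this mean requires following a trajectory for time $t$, so it is natural to ask how short the averaging times may be.

Equilibrium problems [5] include minimization problems, variational inequalities and Nash games. In their split form, which goes back to Censor et al. [8] and Moudafi [22], a linear operator must carry a solution of one problem to a solution of another. In 2017, Dinh et al. [10] combined the extragradient method [19] with a resolvent step to solve split equilibrium problems with nonexpansive fixed point constraints. In 2020, Arfat et al. [3] replaced the two nonexpansive mappings by two semigroups, averaged over times $t_n$ and $s_n$. Their theorems are printed with the condition that $t_n$ and $s_n$ tend to zero. Their proofs, however, use a lemma of Shimizu and Takahashi [26] that requires $t_n,s_n\to\infty$. Related work has weakened the assumptions on the bifunctions or introduced adaptive step sizes; see [11, 12, 28]. Here we keep the bifunctions of [3] and settle the question of the times.

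The following results are the closest that we know. In 2003, Nakajo and Takahashi [23] proved strong convergence of a hybrid method with $t_n\to\infty$. In 2006, Suzuki [30] showed that a mean of one fixed length already determines the common fixed points. Vanishing times are admissible in implicit schemes [1, 29], where each step solves a fixed point equation. He and Chen [16] proposed an explicit hybrid method with point evaluations at vanishing times, and Saejung [25] corrected their result under conditions that include $\limsup t_n>0$. The recent weak convergence theorem of Gürbüz [13] allows $t_n\to0$, but it is implicit and assumes that a normalized residual vanishes.

For resolvents, Brézis and Lions [7] proved weak convergence of the proximal point algorithm when $\sum r_n^2=\infty$. For a single operator, $\sum r_n=\infty$ gives weak ergodic convergence [20]. In 2026, Sulaver [27] found the sharp scale for a viscosity method with split constraints. For general monotone bifunctions, it again forces $\sum r_n^2=\infty$.

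Under the assumptions of [3] on the problem, recalled in Sect. 2, we prove three main results.

1. A new explicit method converges strongly when $\sum t_n=\sum s_n=\sum r_n=\infty$, for instance when $t_n=s_n=r_n=1/n$ (Theorem 4.1). Each step uses one mean of each semigroup and one resolvent. The method does not need $\|A\|$, and it projects onto an intersection of at most eight half-spaces in place of a growing intersection.
2. If $\sum t_n<\infty$ or $\sum s_n<\infty$, then every deterministic method using one such mean per step fails for some problem in a separable infinite-dimensional Hilbert space (Theorem 4.2).
3. The weak convergence theorem of [3] holds exactly when both sequences of times are bounded away from zero on sets of indices with bounded gaps (Theorem 3.1). Thus $t_n,s_n\to\infty$ is unnecessary, while the theorem fails for every sequence $t_n\to0$, however slow the decay.

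Section 2 contains the basic estimates. Section 3 treats weak convergence and Sect. 4 treats strong convergence. Section 5 gives the two constructions that prove the necessity statements.

## 2 Preliminaries

Throughout, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex subsets of real Hilbert spaces, and $A:H_1\to H_2$ is bounded and linear. We write $P_K$ for the metric projection onto $K$ and $\rightharpoonup$ for weak convergence. We use freely the standard properties of projections, the demiclosedness principle for nonexpansive mappings, and Opial's lemma; see [4].

A *nonexpansive semigroup* on a closed convex set $K$ is a family $\mathcal U=\{U(t)\}_{t\ge0}$ of nonexpansive self-mappings of $K$ with continuous orbits, such that $U(0)=I$ and $U(s+t)=U(s)U(t)$. Its common fixed point set is $\operatorname{Fix}(\mathcal U)$. For $t>0$, the mean
$$M_t^{\mathcal U}x=\frac1t\int_0^tU(s)x\,ds$$
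is a nonexpansive self-mapping of $K$ that fixes every point of $\operatorname{Fix}(\mathcal U)$.

Let $\mathcal T$ and $\mathcal S$ be nonexpansive semigroups on $C$ and $Q$. For $F:C\times C\to\mathbb R$, put $\mathrm{EP}(C,F)=\{x\in C:F(x,y)\ge0\text{ for all }y\in C\}$. We assume that $G:Q\times Q\to\mathbb R$ satisfies:

- (A1) $G(u,u)=0$;
- (A2) $G(u,v)+G(v,u)\le0$;
- (A3) $\limsup_{\tau\downarrow0}G(\tau w+(1-\tau)u,v)\le G(u,v)$;
- (A4) $G(u,\cdot)$ is convex and lower semicontinuous.

We assume that $F$ satisfies:

- (B1) $F(x,x)=0$;
- (B2) $F(y,p)\le0$ for all $y\in C$ and $p\in\mathrm{EP}(C,F)$;
- (B3) $F$ is sequentially weakly continuous on $C\times C$;
- (B4) $F(x,\cdot)$ is convex and subdifferentiable on $C$;
- (B5) $F(x,y)+F(y,z)\ge F(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$, with constants $c_1,c_2>0$.

The problem is to find a point of
$$\Gamma=\{p\in\mathrm{EP}(C,F)\cap\operatorname{Fix}(\mathcal T):Ap\in\mathrm{EP}(Q,G)\cap\operatorname{Fix}(\mathcal S)\},$$
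and we always assume $\Gamma\ne\emptyset$. By (B1)–(B4) and Minty's argument, $\mathrm{EP}(C,F)=\bigcap_{y\in C}\{p\in C:F(y,p)\le0\}$. Together with Lemma 2.2 below, this shows that $\Gamma$ is closed and convex.

All of $t_n,s_n,r_n$ are positive. The extragradient steps satisfy

- (C1) $\lambda_n\in[a,b]$, where $0<a\le b<\min\{\frac1{2c_1},\frac1{2c_2}\}$.

We put $\mu=1-2b\max\{c_1,c_2\}>0$. The first lemma is the usual extragradient estimate.

**Lemma 2.1** (cf. [2]) *For $x\in C$ and $\lambda\in[a,b]$, let*
$$y=\arg\min_{w\in C}\{\lambda F(x,w)+\tfrac12\|w-x\|^2\},\qquad z=\arg\min_{w\in C}\{\lambda F(y,w)+\tfrac12\|w-x\|^2\},$$
*and write $(y,z)=\mathrm{EG}_\lambda(x)$. Then:*

*(i) $\|z-p\|^2\le\|x-p\|^2-\mu(\|x-y\|^2+\|y-z\|^2)$ for all $p\in\mathrm{EP}(C,F)$.*

*(ii) If $(y_k,z_k)=\mathrm{EG}_{\lambda_k}(x_k)$, $x_k\rightharpoonup p$, $x_k-y_k\to0$ and $y_k-z_k\to0$, then $p\in\mathrm{EP}(C,F)$.*

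*Proof* For $w\in C$, the optimality conditions give
$$\lambda(F(x,z)-F(x,y))\ge\langle x-y,z-y\rangle,\qquad\lambda(F(y,w)-F(y,z))\ge\langle x-z,w-z\rangle.$$
Adding them and using (B5), we get
$$2\lambda F(y,w)\ge\|z-w\|^2-\|x-w\|^2+\mu(\|x-y\|^2+\|y-z\|^2).$$
Now (i) follows from (B2), and (ii) follows from (B3). □

**Lemma 2.2** ([5, 9]) *For $r>0$ and $q\in H_2$, there is a unique point $u=T_r^Gq\in Q$ such that $G(u,v)+\frac1r\langle v-u,u-q\rangle\ge0$ for all $v\in Q$. The mapping $T_r^G$ is firmly nonexpansive, and its fixed point set is the closed convex set $\mathrm{EP}(Q,G)$.*

We measure residuals on a time scale that does not depend on $n$. Put
$$\Phi_{\mathcal U}(q,w)=\int_0^\infty e^{-r}\|q-U(r)w\|\,dr\quad(q,w\in K),\qquad\Phi_G(q,w)=\|q-T_1^Gw\|\quad(q,w\in H_2).$$
The integral is finite because orbits grow at most linearly. Both functions are $1$-Lipschitz in each variable. Hence the residuals
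$$\rho_{\mathcal U}(x)=\Phi_{\mathcal U}(x,x),\qquad\rho_G(x)=\Phi_G(x,x)$$
are $2$-Lipschitz. They vanish on $\operatorname{Fix}(\mathcal U)$ and $\mathrm{EP}(Q,G)$, respectively. Finally, let
$$\kappa(t)=1-\frac{1-e^{-t}}t=\int_0^1(1-e^{-tv})\,dv\in(0,1).$$
This function is increasing and concave with $\kappa(1)=1/e$, so $\kappa(t)\ge\min\{t,1\}/e$.

Part (i) of the next lemma is a quantitative form of Suzuki's observation [30]. Estimates of this type can also be obtained from the theory of generators [6]; we give a direct proof. Part (iii) is what allows short means to accumulate.

**Lemma 2.3** *Let $\mathcal U$ be a nonexpansive semigroup on $K$, and omit the index $\mathcal U$. For $t>0$ and $x,q,w\in K$:*

*(i) $\max_{0\le s\le t}\|x-U(s)x\|\le8\|x-M_tx\|$ and $\min\{t,1\}\rho(x)\le12\|x-M_tx\|$.*

*(ii) If $x_k\in K$, $x_k\rightharpoonup p$ and $\rho(x_k)\to0$, then $p\in\operatorname{Fix}(\mathcal U)$.*

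*(iii) $\Phi(M_tq,w)\le(1-\kappa(t))\Phi(q,w)+\kappa(t)\big(8\|q-M_tq\|+\|q-w\|\big)$.*

*Proof* (i) Put $f(r)=\|U(r)x-x\|^2$, and let $s$ maximize $f$ on $[0,t/2]$. Since $\|U(r)x-U(s)x\|^2\le f(|r-s|)$, we have
$$\begin{aligned}\int_0^tf-2t\langle M_tx-x,U(s)x-x\rangle+tf(s)&=\int_0^t\|U(r)x-U(s)x\|^2dr\\&\le\int_0^sf+\int_0^{t-s}f\le\frac t2f(s)+\int_0^tf.\end{aligned}$$
Hence $\sqrt{f(s)}\le4\|x-M_tx\|$. The function $\sqrt f$ is subadditive, so
$$\|x-U(r)x\|\le4\lceil2r/t\rceil\,\|x-M_tx\|\qquad(r\ge0).$$
This gives the first bound, and also $\rho(x)\le(4+8/t)\|x-M_tx\|$.

(ii) Integrate $\|x-U(s)x\|\le\|x-U(r+s)x\|+\|U(r)x-x\|$ against $e^{-r}dr$. This gives $\|x-U(s)x\|\le(e^s+1)\rho(x)$. Now apply the demiclosedness principle to each $U(s)$.

(iii) Let $0\le s\le t$ and $E=8\|q-M_tq\|+\|q-w\|$. For $r\le s$, part (i) gives
$$\|U(s)q-U(r)w\|\le\|U(s-r)q-w\|\le E.$$
For $r\ge s$, we have $\|U(s)q-U(r)w\|\le\|q-U(r-s)w\|$. Therefore
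$$\Phi(U(s)q,w)\le e^{-s}\Phi(q,w)+(1-e^{-s})E.$$
Average over $s\in[0,t]$ and use the convexity of $\Phi(\cdot,w)$. □

**Lemma 2.4** *For $q,w\in H_2$, $r>0$ and $u=T_r^Gq$,*
$$\Phi_G(u,w)\le\frac1{1+r}\Phi_G(q,w)+\frac r{1+r}\|u-w\|.$$
*In particular, $\rho_G(u)\le\|q-u\|/r$.*

*Proof* Put $y=T_1^Gw$. The inequalities defining $u$ and $y$, together with (A2), give $\langle q-u+r(y-w),u-y\rangle\ge0$. Equivalently,
$$(1+r)\|u-y\|^2\le\langle q-y+r(u-w),u-y\rangle.$$
This proves the first claim. For the second, take $w=u$ and use $\Phi_G(q,u)\le\|q-u\|+\rho_G(u)$. □

We also use the following standard fact.

**Lemma 2.5** *Let $a_n,\sigma_n\ge0$ and $\beta_n\in(0,1)$ satisfy $a_{n+1}\le(1-\beta_n)a_n+\beta_n\sigma_n$. Then $\sum\beta_na_n\le a_1+\sum\beta_n\sigma_n$. If $\sum\beta_n=\infty$ and $\sigma_n\to0$, then $a_n\to0$.*

## 3 Weak convergence results

This section concerns the method of Arfat et al., without modification.

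**Algorithm 3.1** ([3]) Choose $x_1\in C$ and compute
$$\begin{aligned}(y_n,z_n)&=\mathrm{EG}_{\lambda_n}(x_n),\\v_n&=(1-\alpha_n)z_n+\alpha_nM_{t_n}^{\mathcal T}z_n,\\u_n&=T_{r_n}^GAv_n,\\x_{n+1}&=P_C\big(v_n+\xi A^*(M_{s_n}^{\mathcal S}u_n-Av_n)\big).\end{aligned}$$

Besides (C1), the control conditions are:

- (C2) $0<\underline\alpha\le\alpha_n\le\overline\alpha<1$ and $\liminf r_n>0$;
- (C3) $\xi>0$ and $\xi\|A\|^2<1$.

**Lemma 3.1** *Assume (C1)–(C3), with no condition on $t_n,s_n>0$. Then:*

*(i) $\|x_n-p\|$ is nonincreasing for every $p\in\Gamma$.*

*(ii) The sequences $x_{n+1}-x_n$, $x_n-y_n$, $x_n-z_n$ and $Ax_n-P_QAx_n$ tend to zero.*

*(iii) Every weak cluster point $p$ of $\{x_n\}$ satisfies $p\in\mathrm{EP}(C,F)$ and $Ap\in\mathrm{EP}(Q,G)$.*

*(iv) $\sum\min\{t_n,1\}^2\rho_{\mathcal T}(x_n)^2<\infty$ and $\sum\min\{s_n,1\}^2\rho_{\mathcal S}(P_QAx_n)^2<\infty$.*

*Proof* We begin with the descent estimate of [3, 10]. Let $p\in\Gamma$ and $m_n=M_{s_n}^{\mathcal S}u_n$. Then
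$$\|v_n-p\|^2\le\|z_n-p\|^2-\alpha_n(1-\alpha_n)\|z_n-M_{t_n}^{\mathcal T}z_n\|^2$$
and
$$\|m_n-Ap\|^2\le\|u_n-Ap\|^2\le\|Av_n-Ap\|^2-\|u_n-Av_n\|^2.$$
The second line gives $2\langle Av_n-Ap,m_n-Av_n\rangle\le-\|u_n-Av_n\|^2-\|m_n-Av_n\|^2$. Hence
$$\|x_{n+1}-p\|^2\le\|v_n-p\|^2-\xi\|u_n-Av_n\|^2-\xi(1-\xi\|A\|^2)\|m_n-Av_n\|^2.$$
With Lemma 2.1(i), these estimates prove (i). They also show that $\sum\Delta_n^2<\infty$, where
$$\Delta_n=\|x_n-y_n\|+\|y_n-z_n\|+\|z_n-M_{t_n}^{\mathcal T}z_n\|+\|u_n-Av_n\|+\|m_n-Av_n\|.$$

The vectors in (ii), as well as $Ax_n-u_n$ and $u_n-m_n$, have norm $O(\Delta_n)$. This proves (ii). Lemma 2.4 gives $\rho_G(u_n)\to0$, so (iii) follows from Lemma 2.1(ii) and the demiclosedness principle for $T_1^G$. For (iv), apply Lemma 2.3(i) at $z_n$ and $u_n$, and use the Lipschitz continuity of the residuals. □

We call a positive sequence $\{t_n\}$ *syndetically positive* if there are $\delta>0$ and $L\in\mathbb N$ such that
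$$\max_{n\le k<n+L}t_k\ge\delta\qquad\text{for all }n.$$

**Theorem 3.1** *Fix $\lambda_n\in[a,b]\subset(0,\infty)$, sequences $\{\alpha_n\}$ and $\{r_n\}$ satisfying (C2), a number $\xi>0$, and positive sequences $\{t_n\}$ and $\{s_n\}$. The following are equivalent:*

*(a) For every problem as in Sect. 2 for which (C1) and (C3) hold, and every $x_1\in C$, the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ of Algorithm 3.1 converge weakly to a point of $\Gamma$.*

*(b) Both $\{t_n\}$ and $\{s_n\}$ are syndetically positive.*

*If (b) fails, there is such a problem, with $G=0$ and linear semigroups, and a starting point for which $\{x_n\}$ has no weak limit.*

*Proof* *Step 1.* (b) implies (a).

Let $x_{n_j}\rightharpoonup p$. Choose $k_j\in[n_j,n_j+L)$ with $t_{k_j}\ge\delta$. By Lemma 3.1(ii) and (iv), $x_{k_j}\rightharpoonup p$ and $\rho_{\mathcal T}(x_{k_j})\to0$. Thus $p\in\operatorname{Fix}(\mathcal T)$ by Lemma 2.3(ii). The same argument, applied to $\{s_n\}$ and $P_QAx_n$, gives $Ap\in\operatorname{Fix}(\mathcal S)$. By Lemma 3.1(iii), $p\in\Gamma$. Now Lemma 3.1(i), (ii) and Opial's lemma give (a).

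*Step 2.* If (b) fails, the required problem is constructed in Example 5.1. □

In finite dimensions the threshold is different.

**Theorem 3.2** *Assume (C1)–(C3). If $\dim H_1<\infty$ and $\sum\min\{t_n,s_n,1\}^2=\infty$, then the sequence $\{x_n\}$ of Algorithm 3.1 converges to a point of $\Gamma$. If $\sum t_n^2<\infty$, this conclusion fails for some problem in $\mathbb R^2$.*

*Proof* By Lemma 3.1(iv), $\rho_{\mathcal T}(x_n)+\rho_{\mathcal S}(P_QAx_n)\to0$ along a subsequence. A further subsequence converges in norm, and its limit lies in $\Gamma$ by Lemmas 2.3(ii) and 3.1. Lemma 3.1(i) then gives convergence of the whole sequence.

For the second claim, let $C=Q=\mathbb C\cong\mathbb R^2$, $F=G=0$, $A=0$, $S(s)=I$ and $T(t)x=e^{i\omega t}x$, where $0<\omega\sup t_n\le1$. Then $\Gamma=\{0\}$. Each step multiplies $x_n$ by a complex number with real part at least $1-\omega^2t_n^2/6$. So $\inf|x_n|>0$ if $x_1\ne0$. □

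## 4 Strong convergence results

A mean of small length $t$ may decrease the distance to $\Gamma$ by only $O(t^2)$, whereas Lemma 2.3(iii) contracts at a rate of order $t$. To exploit this, we apply the means to an auxiliary sequence and tie that sequence to a moving average of the iterates.

The two semigroups and the resolvent are treated in the same way, with the following notation.

| $i$ | $A_i$ | $K_i$ | $M_n^i$ | $\beta_n^i$ | $\Phi_i,\ \rho_i$ |
|---|---|---|---|---|---|
| 1 | $I$ | $C$ | $M_{t_n}^{\mathcal T}$ | $\kappa(t_n)$ | $\Phi_{\mathcal T},\ \rho_{\mathcal T}$ |
| 2 | $A$ | $Q$ | $M_{s_n}^{\mathcal S}$ | $\kappa(s_n)$ | $\Phi_{\mathcal S},\ \rho_{\mathcal S}$ |
| 3 | $A$ | $H_2$ | $T_{r_n}^G$ | $r_n/(1+r_n)$ | $\Phi_G,\ \rho_G$ |

Each $M_n^i$ is a nonexpansive self-mapping of $K_i$ that fixes $A_ip$ for all $p\in\Gamma$. By Lemmas 2.3(iii) and 2.4, for $q,w\in K_i$,
$$\Phi_i(M_n^iq,w)\le(1-\beta_n^i)\Phi_i(q,w)+17\beta_n^i\max\{\|q-w\|,\|M_n^iq-w\|\}.\tag{1}$$

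**Algorithm 4.1** Choose $x_1\in H_1$. For $i=1,2,3$, put $\bar x_1^i=x_1$, $q_1^i=P_{K_i}A_ix_1$ and $\delta_1^i=\nu_1^i=0$. At step $n$, compute
$$v_n=P_Cx_n,\qquad(y_n,z_n)=\mathrm{EG}_{\lambda_n}(v_n),\qquad u_n^i=M_n^iq_n^i\quad(i=1,2,3).$$
Let $C_{n+1}$ be the set of all $x\in H_1$ such that
$$\langle x_1-x_n,x-x_n\rangle\le0,\tag{2}$$
$$\|z_n-x\|^2+\|x_n-v_n\|^2+\mu(\|v_n-y_n\|^2+\|y_n-z_n\|^2)\le\|x_n-x\|^2,\tag{3}$$
$$\|\bar x_n^i-x\|^2+\delta_n^i\le\|x_1-x\|^2\qquad(i=1,2,3),\tag{4}$$
$$\|u_n^i-A_ix\|^2\le\|A_i\bar x_n^i-A_ix\|^2+\nu_n^i\qquad(i=1,2,3).\tag{5}$$
Put $x_{n+1}=P_{C_{n+1}}x_1$. Then, for each $i$ and with $\beta=\beta_n^i$, set
$$\begin{aligned}\bar x_{n+1}^i&=(1-\beta)\bar x_n^i+\beta x_{n+1},\\q_{n+1}^i&=P_{K_i}\big((1-\beta)u_n^i+\beta A_ix_{n+1}\big),\\\delta_{n+1}^i&=(1-\beta)\delta_n^i+\beta\|x_{n+1}-x_1\|^2,\\\nu_{n+1}^i&=(1-\beta)\big(\nu_n^i+\beta\|A_i\bar x_n^i-A_ix_{n+1}\|^2\big).\end{aligned}$$

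The terms quadratic in $x$ cancel in (3)–(5), so $C_{n+1}$ is defined by eight affine inequalities. The constraint (2) is Haugazeau's [15], and the update of $q_n^i$ is a Halpern step [14] with a moving anchor. Replacing many past inequalities by their average, as in (4) and (5), is familiar from aggregate subgradient methods [18].

**Theorem 4.1** *Let the problem be as in Sect. 2 and assume (C1). Put $x^*=P_\Gamma x_1$ and $d=\|x_1-x^*\|$. For arbitrary positive $t_n,s_n,r_n$, Algorithm 4.1 is well defined, and*
$$\sum_{n=1}^\infty\big(\|x_n-v_n\|^2+\mu\|v_n-y_n\|^2+\mu\|y_n-z_n\|^2\big)\le d^2,\tag{6}$$
$$\sum_{n=1}^\infty\beta_n^i\,\rho_i(P_{K_i}A_ix_n)^2\le(57\|A_i\|d)^2\qquad(i=1,2,3).\tag{7}$$
*If, in addition,*
$$\sum t_n=\sum s_n=\sum r_n=\infty,\tag{8}$$
*then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $x^*$.*

*Proof* Put $D_n=\|x_n-x_1\|^2$. Inequality (2) is equivalent to
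$$\|x_n-x\|^2+D_n\le\|x_1-x\|^2.\tag{9}$$
The proof has five steps. When $i$ is fixed, we omit it as a superscript.

*Step 1.* $\Gamma\subseteq C_{n+1}$ for all $n$.

We show by induction that every $x\in\Gamma$ satisfies (2), (4) and
$$\|q_n-A_ix\|^2\le\|A_i\bar x_n-A_ix\|^2+\nu_n.\tag{10}$$
These hold for $n=1$. Suppose that they hold for $n$. Then (5) follows from (10), because $\|u_n-A_ix\|\le\|q_n-A_ix\|$. Inequality (3) follows from Lemma 2.1(i) and $\|v_n-x\|^2\le\|x_n-x\|^2-\|x_n-v_n\|^2$. Thus $\Gamma\subseteq C_{n+1}$, and $x_{n+1}$ is defined.

The characterization of the projection gives (2), and hence (9), with index $n+1$. A convex combination of this last inequality and (4) gives (4) with index $n+1$. Finally, by (5),
$$\begin{aligned}\|q_{n+1}-A_ix\|^2&\le(1-\beta_n)\big(\|A_i\bar x_n-A_ix\|^2+\nu_n\big)+\beta_n\|A_ix_{n+1}-A_ix\|^2\\&=\|A_i\bar x_{n+1}-A_ix\|^2+\nu_{n+1}.\end{aligned}$$
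This completes the induction.

*Step 2.* Estimate (6) holds.

Taking $x=x^*$ and $x=x_{n+1}$ in (9) gives
$$\|x_n-x^*\|^2\le d^2-D_n,\qquad\|x_{n+1}-x_n\|^2\le D_{n+1}-D_n.\tag{11}$$
So $\{D_n\}$ is nondecreasing and bounded by $d^2$, and $\sum\|x_{n+1}-x_n\|^2\le d^2$. Now take $x=x_{n+1}$ in (3) and sum over $n$.

*Step 3.* The auxiliary sequences stay close to the iterates.

Fix $i$ and put
$$\ell=\|A_i\|,\qquad g_n=D_{n+1}-\delta_n,\qquad\varepsilon_n=(\ell^2g_n+\nu_n)^{1/2}.$$
Taking $x=x_{n+1}$ in (4) gives $g_n\ge\|\bar x_n-x_{n+1}\|^2\ge0$. Together with (5) at $x=x_{n+1}$, this yields
$$\|A_i\bar x_n-A_ix_{n+1}\|\le\varepsilon_n,\qquad\|u_n-A_ix_{n+1}\|\le\varepsilon_n.\tag{12}$$

We have $\delta_{n+1}-\delta_n=\beta_ng_n$ and $\delta_n\le d^2$, so $\sum\beta_ng_n\le d^2$. Moreover,
$$(1-\beta_n)\nu_n\le\nu_{n+1}\le(1-\beta_n)\nu_n+\beta_n\ell^2g_n,\tag{13}$$
and $g_{n+1}=(1-\beta_n)g_n+D_{n+2}-D_{n+1}\ge(1-\beta_n)g_n$. Hence $\varepsilon_{n+1}^2\ge(1-\beta_n)\varepsilon_n^2$. Using Lemma 2.5 in (13), we obtain
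$$\sum\beta_n\varepsilon_n^2\le2\ell^2d^2,\qquad(1-\beta_n)\varepsilon_n\le\varepsilon_{n+1}.\tag{14}$$

Put $w_n=P_{K_i}A_ix_n$ and $\bar w_n=P_{K_i}A_i\bar x_n$. Since $u_n\in K_i$, it follows from (12) that
$$\|u_n-\bar w_n\|\le2\varepsilon_n,\qquad\|q_{n+1}-u_n\|\le\beta_n\varepsilon_n,\qquad\|\bar w_{n+1}-\bar w_n\|\le\beta_n\varepsilon_n.\tag{15}$$
Also,
$$\|q_{n+1}-\bar w_{n+1}\|\le(1-\beta_n)\|u_n-A_i\bar x_n\|,\qquad\|\bar w_{n+1}-w_{n+1}\|\le(1-\beta_n)\|A_i\bar x_n-A_ix_{n+1}\|.$$
By (12), (14) and $q_1=\bar w_1=w_1$, we conclude that
$$\|q_n-\bar w_n\|\le2\varepsilon_n,\qquad\|\bar w_n-w_n\|\le\varepsilon_n\qquad(n\ge1).\tag{16}$$

*Step 4.* Estimate (7) holds.

Let $\varphi_n=\Phi_i(q_n,\bar w_n)$. By (1), (15) and (16),
$$\varphi_{n+1}\le\Phi_i(u_n,\bar w_n)+2\beta_n\varepsilon_n\le(1-\beta_n)\varphi_n+36\beta_n\varepsilon_n\tag{17}$$
and
$$\rho_i(w_n)\le\varphi_n+\|q_n-w_n\|+\|\bar w_n-w_n\|\le\varphi_n+4\varepsilon_n.\tag{18}$$
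By convexity, (17) gives $\varphi_{n+1}^2\le(1-\beta_n)\varphi_n^2+36^2\beta_n\varepsilon_n^2$. Since $\rho_i(A_ix^*)=0$, we have $\varphi_1=\rho_i(w_1)\le2\ell d$. Lemma 2.5 and (14) now give
$$\sum\beta_n\varphi_n^2\le(4+2\cdot36^2)\ell^2d^2\le(51\ell d)^2.$$
Estimate (7) follows from (14), (18) and Minkowski's inequality, because $51+4\sqrt2<57$.

*Step 5.* Under (8), $x_n\to x^*$.

Condition (8) gives $\sum_n\beta_n^i=\infty$ for each $i$. The sequence $\{g_n\}$ converges, being a difference of bounded monotone sequences. Since $\sum\beta_ng_n<\infty$, its limit is zero. Lemma 2.5, applied first to (13) and then to (17), gives $\varepsilon_n\to0$ and $\varphi_n\to0$. By (18),
$$\rho_{\mathcal T}(v_n)\to0,\qquad\rho_{\mathcal S}(P_QAx_n)\to0,\qquad\|Ax_n-T_1^GAx_n\|\to0.\tag{19}$$
The last limit also shows that $Ax_n-P_QAx_n\to0$.

Let $p$ be a weak cluster point of the bounded sequence $\{x_n\}$. By (6) and Lemma 2.1(ii), $p\in\mathrm{EP}(C,F)$. By (19), Lemma 2.3(ii) and the demiclosedness principle, $p\in\operatorname{Fix}(\mathcal T)$ and $Ap\in\operatorname{Fix}(\mathcal S)\cap\mathrm{EP}(Q,G)$. So $p\in\Gamma$, and
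$$d^2\le\|p-x_1\|^2\le\lim D_n.$$
Now (11) gives $x_n\to x^*$. By (6), $y_n\to x^*$ and $z_n\to x^*$ as well. □

**Corollary 4.1** *In the setting of Theorem 4.1, let $t_n=s_n=r_n=n^{-\gamma}$ with $0\le\gamma\le1$. Then $x_n\to P_\Gamma x_1$, and*
$$\min_{k\le n}\big(\|x_k-v_k\|+\|v_k-y_k\|+\rho_{\mathcal T}(v_k)+\rho_{\mathcal S}(P_QAx_k)+\rho_G(Ax_k)\big)$$
*is $O(n^{-(1-\gamma)/2})$ if $\gamma<1$, and $O((\log n)^{-1/2})$ if $\gamma=1$.*

*Proof* Use (6), (7) and $\beta_k^i\ge k^{-\gamma}/e$. □

For $\frac12<\gamma\le1$, these averaging times make Algorithm 3.1 fail already in the plane, by Theorem 3.2.

We next show that no other deterministic method can weaken the conditions on $t_n$ and $s_n$. A *deterministic method with times $\{t_n\}$* on a Hilbert space $H$ interacts with an unknown semigroup $\mathcal U$ on $H$ as follows. At step $n$ it chooses a point $q_n\in H$, receives $M_{t_n}^{\mathcal U}q_n$, and outputs a point $x_{n+1}\in H$. Each choice may be an arbitrary function of all the answers received so far. Neither memory nor computation is restricted.

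**Theorem 4.2** *Let $H$ be a separable infinite-dimensional real Hilbert space, and let $\sum t_n<\infty$. For every deterministic method with times $\{t_n\}$, there is an affine nonexpansive semigroup on $H$ with exactly one common fixed point, such that the outputs do not converge weakly to that point.*

The proof is given in Example 5.2.

**Corollary 4.2** *Let $\{t_n\}$ and $\{s_n\}$ be positive sequences. Consider deterministic methods that know $C,Q,A,F,G$ and access the semigroups only through one evaluation of $M_{t_n}^{\mathcal T}$ and one of $M_{s_n}^{\mathcal S}$ at step $n$. The following are equivalent:*

*(a) Some such method converges weakly to a point of $\Gamma$ for every problem as in Sect. 2.*

*(b) Some such method converges strongly to $P_\Gamma x_1$ for every such problem and every $x_1$.*

*(c) $\sum t_n=\sum s_n=\infty$.*

*Proof* Theorem 4.1 with $r_n=1$ shows that (c) implies (b), and (b) clearly implies (a). Suppose that one of the series converges. Take $C=Q=H$, $A=I$ and $F=G=0$. Choose the semigroup belonging to that series by Theorem 4.2, and let the other be the identity semigroup. Then (a) fails. □

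## 5 Examples

The first example completes the proof of Theorem 3.1. The iterates pass slowly through an orthonormal sequence, as in Hundal's example [17]. During each passage they also acquire a large component in one fixed direction. The passage is steered by repeatedly damping one coordinate, which is the mechanism of the Zeno effect [21].

**Example 5.1** Suppose first that $\{t_n\}$ is not syndetically positive. Since every $t_n$ is positive,
$$\text{for all }\delta>0\text{ and }L\in\mathbb N,\text{ there are arbitrarily large }n\text{ with }\max_{n\le k<n+L}t_k<\delta.\tag{20}$$
The algorithm depends on $\lambda_n$ and $F$ only through $\lambda_nF$, so we may assume $b=1$.

*Step 1.* The data.

Let $X$ be a Hilbert space with orthonormal basis $\{f_k,g_k:k\ge1\}$. Let $g=\sum_k2^{-k/2}g_k$, a unit vector. Let $e_j$ be the normalization of $\sum_{k\le j}2^{-k/2}g_k$, so that $e_j\to g$. Choose $\gamma_j$ such that $\tilde e_j=e_j-\gamma_jg_{j+1}$ is orthogonal to $g$. Put
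$$o_j=\frac{f_j-f_{j+1}}{\sqrt2},\qquad R_jw=\langle w,o_j\rangle\tilde e_j-\langle w,\tilde e_j\rangle o_j,\qquad\zeta_j(\theta)=\frac{f_j+f_{j+1}}2+\frac{\cos\theta\,o_j+\sin\theta\,e_j}{\sqrt2}.$$
The operator $R_j$ is skew-adjoint and $R_jg=0$. Furthermore, $\zeta_j(0)=f_j$, $\zeta_j(\pi)=f_{j+1}$ and
$$R_j\zeta_j(\theta)=\zeta_j'(\theta)-\frac{\gamma_j\cos\theta}{\sqrt2}\,g_{j+1}.\tag{21}$$

Let $p_j=4^{-j}$. Fix a smooth nonincreasing function $\Theta$ that equals $\pi$ on $(-\infty,\frac43]$ and $0$ on $[\frac53,\infty)$, and put $\theta_j(h)=\Theta(h/p_j)$. Put $d_0=1/40$. In Step 2 we choose positive numbers $d_j,m_j,\epsilon_j,\omega_j$ for $j\ge1$, subject to
$$m_j\le d_j\le\frac{p_j}{40},\qquad d_j\|R_j\|(\|\theta_j'\|_\infty+\|\theta_j''\|_\infty)\le\frac{2^{-j}}{20},\qquad\epsilon_1\le\frac1{40},\qquad\epsilon_{j+1}\le\frac{\epsilon_j}2.\tag{22}$$
They determine the following objects.

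- The odd function $\psi:\mathbb R\to\mathbb R$ equals $d_0$ on $[1,\infty)$ and $d_j$ on $[p_j,2p_j]$. It takes the value $m_j$ at $3p_j$ and is affine on $[2p_j,3p_j]$ and on $[3p_j,4p_j]$. It is $\frac1{10}$-Lipschitz, and $h\psi(h)>0$ for $h\ne0$.
- Let $D=\sum_k\epsilon_kP_k$, where $P_k$ is the orthogonal projection onto $\operatorname{span}\{f_k,g_k-\sqrt2g_{k+1}\}$. This operator is compact and positive, with kernel $\mathbb Rg$. On $X_j=\operatorname{span}\{f_j,f_{j+1},e_j,g_{j+1}\}$ we have $P_k=0$ for $k<j$. Hence $\|Dw\|\le2\epsilon_j\|w\|$ for $w\in X_j$.
- Let $K(h)=D+\sum_jd_j\theta_j'(h)R_j$. Each $K(h)$ is compact and monotone, $\|K(h)\|\le\frac1{10}$, and $K$ is $\frac1{20}$-Lipschitz in $h$.

Let $H_1=X\oplus\mathbb R$, and let $C$ be its closed ball of radius $4$ about the origin. Define
$$B(w,h)=(K(h)w,\psi(h)),\qquad F(x,y)=\langle Bx,y-x\rangle.$$
On $C$, the mapping $B$ is $\frac12$-Lipschitz and takes weakly convergent sequences to norm convergent ones. So (B1) and (B3)–(B5) hold with $c_1=c_2=\frac14$, and (C1) holds.

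Let $Z=C\cap(\mathbb Rg\times\{0\})$. Then $B=0$ on $Z$. For $x=(w,h)\in C\setminus Z$ and $z\in Z$,
$$F(x,z)=-\langle Dw,w\rangle-h\psi(h)<0.$$
Hence $\mathrm{EP}(C,F)=Z$, and (B2) holds.

Let $T(t)$ be the linear contraction that multiplies $g_k$ by $e^{-\omega_kt}$ and fixes all $f_k$ and the last coordinate. Take $Q=H_2=H_1$, $G=0$, $S(s)=I$ and $A=(2\xi)^{-1/2}I$. Then (C3) holds and $\Gamma=\{0\}$.

Start from $x_1=(f_1,2)$ and write $x_n=(w_n,h_n)$. By Lemma 3.1(i), $\|x_n\|\le\sqrt5$. Since $\|Bx\|\le\|x\|/2$ on $C$ and $\frac74\sqrt5<4$, the constraint $C$ is never active. With $N_n=(1-\alpha_n)I+\alpha_nM_{t_n}^{\mathcal T}$, regarded as a linear contraction of $X$, Algorithm 3.1 becomes
$$h_n'=h_n-\lambda_n\psi(h_n),\qquad h_{n+1}=h_n-\lambda_n\psi(h_n'),\tag{23}$$
$$w_{n+1}=N_n\big(I-\lambda_nK(h_n')+\lambda_n^2K(h_n')K(h_n)\big)w_n.\tag{24}$$
Both $h_n'$ and $h_{n+1}$ lie in $[0.9h_n,h_n]$.

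*Step 2.* Choice of the parameters.

Steps 3 and 4 produce constants $E_j$ that depend only on $j$, $a$, $\underline\alpha$ and $\Theta$, and not on the parameters now being chosen. Put $\omega_1=1$ and proceed by induction on $j\ge1$. At stage $j$, the numbers $\omega_1,\dots,\omega_j$ and the values of $\psi$ on $[4p_j,\infty)$ are known.

Choose $d_j$ satisfying (22) and $E_jd_j\le2^{-j}/10$, and put $L_j=\lceil p_j/(ad_j)\rceil$.

For $m\in[0,d_j]$, define $\psi$ provisionally by taking $\psi(3p_j)=m$ and making it linear on $[0,p_j]$. Let $h_n(m)$ be the corresponding solution of (23); it is continuous in $m$. If $m=0$, the Lipschitz bound gives $h_n(0)>3p_j$ for all $n$. If $m=d_j$, then $\psi>0$ on $(0,\infty)$, so $h_n(d_j)\to0$. Thus, for every sufficiently large $n$, some $m\in(0,d_j)$ gives $h_n(m)=2p_j$.

By (20), we can therefore choose $n_j$ and $m_j$ such that $h_{n_j}=2p_j$ and
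$$\omega_kt_n\le d_j^2\qquad(k\le j,\ n_j\le n<n_j+L_j).\tag{25}$$
Finally, choose $\omega_{j+1}$ and $\epsilon_j$, respecting (22), such that
$$\omega_{j+1}t_n\ge d_j^{-2}\quad(n_j\le n<n_j+L_j),\qquad n_j\epsilon_j\le d_j^2.\tag{26}$$
Later stages alter $\psi$ only on $(-p_j,p_j)$, so they preserve the equality $h_{n_j}=2p_j$.

Let $I_j=\{n:\frac54p_j\le h_n\le2p_j\}$. For $n\in I_j$ we have $h_n'=h_{n+1}=h_n-\lambda_nd_j$. So $I_j$ is an interval of at most $L_j$ integers that begins at $n_j$. For $n\in I_j$, only the $j$th term of the sum defining $K$ can be nonzero at $h_n$ and $h_n'$. For $n$ outside all the $I_j$, we have $K(h_n)=K(h_n')=D$.

*Step 3.* The iterates follow the curves $\zeta_j$.

Below, the constants in $O_j(\cdot)$ depend only on $j$, $a$, $\underline\alpha$ and $\Theta$. Put $W_n=\lambda_nK(h_n')$ and $\Lambda_n=N_n(I-W_n+W_n^2)$. Then $\|\Lambda_n\|\le1$. Indeed, for $y=w-W_nw$,
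$$\|w-W_ny\|^2=\|w\|^2-2\langle W_ny,y\rangle+\|W_n^2w\|^2-\|W_nw\|^2\le\|w\|^2.$$
By (24), the vector $w_{n+1}-\Lambda_nw_n$ is $O_j(d_j^2)$ for $n\in I_j$, and it is zero outside these intervals.

We define a comparison sequence. For $n$ between $I_{j-1}$ and $I_j$ (or before $I_1$, when $j=1$), put $\hat w_n=f_j$. For $n\in I_j$, put
$$\hat w_n=\zeta_j(\theta_j(h_n))+\eta_ng_{j+1},$$
where
$$\eta_{n_j}=0,\qquad\eta_{n+1}=(1-\alpha_n)(\eta_n+\chi_n),\qquad\chi_n=\frac{\lambda_nd_j\gamma_j}{\sqrt2}\,\theta_j'(h_n)\cos\theta_j(h_n).$$
Then $\hat w_{n_j}=f_j$. Since $\alpha_n\ge\underline\alpha$, we have $\eta_n=O_j(d_j)$.

Let $n\in I_j$. The vector $\hat w_n$ and the range of $R_j$ lie in $X_j$, and $\epsilon_j\le d_j^2$. Hence all terms of $(I-W_n+W_n^2)\hat w_n$ that contain $D$ are $O_j(d_j^2)$. By Taylor's formula and (21),
$$\begin{aligned}(I-W_n+W_n^2)\hat w_n&=\hat w_n-\lambda_nd_j\theta_j'(h_n)R_j\zeta_j(\theta_j(h_n))+O_j(d_j^2)\\&=\zeta_j(\theta_j(h_{n+1}))+(\eta_n+\chi_n)g_{j+1}+O_j(d_j^2).\end{aligned}$$
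The mean $M_{t_n}^{\mathcal T}$ multiplies $g_k$ by $(1-e^{-\omega_kt_n})/(\omega_kt_n)$. By (25), this factor is within $d_j^2$ of $1$ for $k\le j$. By (26), it is at most $d_j^2$ for $k=j+1$. Consequently,
$$\Lambda_n\hat w_n=\zeta_j(\theta_j(h_{n+1}))+\eta_{n+1}g_{j+1}+O_j(d_j^2).$$

Thus $\hat w_{n+1}-\Lambda_n\hat w_n=O_j(d_j^2)$ for $n\in I_j$, except at the last index. There $\theta_j(h_{n+1})=\pi$ and $\hat w_{n+1}=f_{j+1}$, so the error is $O_j(d_j)$. At each of the fewer than $n_j$ indices in the gap before $I_j$, the error is $\|f_j-\Lambda_nf_j\|\le4\epsilon_j$.

Since $L_j=O_j(1/d_j)$ and $n_j\epsilon_j\le d_j^2$, the sum of
$$\|w_{n+1}-\Lambda_nw_n\|+\|\hat w_{n+1}-\Lambda_n\hat w_n\|$$
over $I_j$ and the preceding gap is at most $E_jd_j$, for a constant $E_j$ of the kind announced in Step 2. As $w_1=\hat w_1$ and $\|\Lambda_n\|\le1$, we obtain
$$\|w_n-\hat w_n\|\le\sum_jE_jd_j\le\frac1{10}\qquad(n\ge1).\tag{27}$$

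*Step 4.* The sequence has no weak limit.

By (27), $|\langle w_{n_j},g\rangle|\le\frac1{10}$ for all $j$. On $I_j$, the angle $\theta_j(h_n)$ runs from $0$ to $\pi$ in increments of size $O_j(d_j)$. So some $k_j\in I_j$ satisfies $\hat w_{k_j}=\zeta_j(\pi/2)+O_j(d_j)$. We take $E_j$ large enough to cover this constant too. Then $\langle\hat w_{k_j},g\rangle\to1/\sqrt2$, and (27) gives
$$\liminf_j\langle w_{k_j},g\rangle\ge\frac1{\sqrt2}-\frac1{10}>\frac12.$$
Hence $\{x_n\}$ does not converge weakly.

If instead $\{s_n\}$ is not syndetically positive, let $\mathcal T$ be the identity semigroup and let $\mathcal S$ be the diagonal semigroup above. Since $\xi A^*A=\frac12I$, the algorithm is again (23)–(24), with $s_n$ in place of $t_n$ and $\frac12$ in place of $\alpha_n$. The same construction applies. This completes the proof of Theorem 3.1. □

The second example proves Theorem 4.2. It combines the finite speed of propagation of a transport equation with the resisting oracle technique of Nemirovsky and Yudin [24].

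**Example 5.2** Put $\sigma_0=0$, $\sigma_n=t_1+\dots+t_n$ and $\sigma=\lim\sigma_n<\infty$.

*Step 1.* Two semigroups that agree on large subspaces.

On $Y=L^2(0,\sigma+1)$, define
$$(U^+(t)y)(r)=\begin{cases}1,&r<t,\\y(r-t),&r>t.\end{cases}$$
This is an affine nonexpansive semigroup whose only common fixed point is the constant function $\mathbf 1$. Let $R$ be the unitary operator that changes the sign of a function on $(\sigma,\sigma+1)$, and put $U^-(t)=RU^+(t)R$. The only common fixed point of this second semigroup is $R\mathbf 1\ne\mathbf 1$.

Let
$$Y_n=\{y\in Y:y=0\text{ a.e. on }(\sigma_{n-1},\sigma)\}.$$
These closed subspaces are infinite-dimensional and increasing, and their union is dense. We claim that
$$U^+(t)y=U^-(t)y\in Y_{n+1}\qquad(y\in Y_n,\ 0\le t\le t_n).\tag{28}$$
The two functions can differ only at points with $r-t<\sigma<r$. At such points $r-t>\sigma-t_n>\sigma_{n-1}$, so both vanish. If $\sigma_n<r<\sigma$, then $\sigma_{n-1}<r-t<\sigma$, so both vanish there too. This proves (28).

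*Step 2.* The answers given to the method.

Choose a dense sequence $\{a_n\}$ in $H$, and a sequence $\{b_n\}$ with dense span in $Y$ such that $b_n\in Y_n$. We build a linear isometry $V$ from a subspace of $H$ into $Y$, starting with the zero subspace. Before step $n$, its domain is finite-dimensional and its range lies in $Y_n$.

When the method submits $q_n$, extend $V$ isometrically so that its domain contains $q_n$ and $a_n$ and its range remains in $Y_n$. This is possible because $Y_n$ is infinite-dimensional. By (28), the vector
$$m_n=\frac1{t_n}\int_0^{t_n}U^\pm(t)Vq_n\,dt$$
does not depend on the sign and lies in $Y_{n+1}$. Since $H$ is infinite-dimensional, we can extend $V$ again so that its range is enlarged by the span of $m_n$ and $b_n$. The range now lies in $Y_{n+1}$. Give the method the answer $V^{-1}m_n$.

*Step 3.* The method fails for one of the two semigroups.

The union of these isometries has dense domain and dense range, so it extends to a unitary operator $V:H\to Y$. All the answers are correct for both semigroups $\{V^{-1}U^\pm(t)V\}$. The method therefore produces the same outputs for both. Their unique common fixed points, $V^{-1}\mathbf 1$ and $V^{-1}R\mathbf 1$, are distinct, so the outputs fail to converge weakly to at least one of them. This proves Theorem 4.2. □

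## 6 Conclusion

For the problem class of Sect. 2, with one mean of each semigroup per step, a deterministic method that always converges exists exactly when $\sum t_n=\sum s_n=\infty$. Algorithm 4.1 attains this threshold with strong convergence, fixed memory and explicit residual bounds, and it also allows any resolvent parameters with $\sum r_n=\infty$. Under (C1)–(C3), the weakly convergent scheme of [3] is valid for all such problems exactly when both sequences of times are syndetically positive. We do not claim that the condition on $r_n$, the constant in (7) or the rates in Corollary 4.1 are optimal.
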